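# Convexity and Optimal Online Control of Three-Wire Converters under Asymmetrical Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a balanced grid, a current-limited converter has a convex feasible region for any two of its active power $P$, reactive power $Q$ and squared voltage $V^2$. A semidefinite description of this region yields an optimal controller. Most faults, however, are asymmetrical. Each phase then has its own current constraint, and the fault couples the positive and negative sequences.

In this paper, we determine what survives for a three-wire converter on a linear phasor network. For any two quadratic outputs, we give a necessary and sufficient condition for the semidefinite description to be exact at every current limit. It implies that the $(P,Q)$ region, with $Q$ summed over the phases, is convex on every reciprocal network, whatever the fault. The $(Q,V^2)$ region can be nonconvex. For a class of inductive networks, we find the exact amount of resistance that keeps it convex at every limit. We also give a safe online controller with closed-form current extraction. For regularized $(P,Q)$ tracking on a known reciprocal network, it converges geometrically to the global optimum whenever the two sequence voltages of the grid differ in magnitude.

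## I. Introduction

Converter-based resources are expected to stay connected during faults and to support the grid while the fault lasts. Their switches tolerate little overcurrent, so the requested outputs are often infeasible at these times. A controller then has to find the best outputs that are safe.

Streitmatter, Joswig-Jones and Zhang showed that this task has a hidden convex structure. The feasible region of any two of $P$, $Q$ and $V^2$ is convex and is described by a small semidefinite program (SDP) [1]. In [2], they extended this result to arbitrary filters and derived a convergent projected gradient controller. Both papers assume balanced operation, in which the three phase limits reduce to one constraint on one current phasor.

This reduction is unavailable during an asymmetrical fault. There are many rules for dividing the current between the two sequences (see [3] for a review), and references have also been computed by convex optimization [4]. Guo, Pal and Jabr [5] found the globally optimal attenuation of the negative-sequence voltage when the positive-sequence current is zero, and left the coordination of the sequences open. The coupling created by the fault is studied in [6] for its effect on synchronization. To our knowledge, the convexity of the output region under per-phase limits has not been examined.

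In this paper, we ask which pairs of outputs keep their convex description when the grid is unbalanced. We answer the question for three-wire converters, with exactness required at every current limit. The answer rests on the fact that the three phase magnitudes do not reveal which sequence dominates the current. If the quadratic parts of the outputs do not reveal it either, and their linear parts always favor the same sequence, the region is convex. Otherwise, exactness is decided by an explicit condition in two real unknowns.

The paper is organized as follows. Section II presents the model. Section III proves the characterization and applies it to $P$, $Q$ and $V^2$. Section IV extends the controller of [2] to per-phase limits and proves convergence rates. Section V works through three examples, and Section VI concludes.

## II. Model and Problem Formulation

### A. Converter Model

We use per-unit phasors and, as in [2], neglect line and inner-loop dynamics. A star denotes the conjugate transpose, and the entries of $v\in\mathbb C^2$ are written $v_+,v_-$.

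A three-wire converter carries no zero-sequence current, so its state is the vector $x\in\mathbb C^2$ of positive- and negative-sequence currents. Let $a=e^{j2\pi/3}$ and $u_p=(1,a^p)^\top$ for $p=0,1,2$. The phase currents have magnitudes $|u_p^*x|$. With $r=I_{\max}>0$, the safe set is

$$\mathcal I=\{x\in\mathbb C^2 : |u_p^*x|\le r,\ p=0,1,2\}.$$

Let $\Sigma=\operatorname{diag}(1,-1)$ and $h(v)=v^*\Sigma v=|v_+|^2-|v_-|^2$. Direct calculation gives

$$\sum_p u_pu_p^*=3\mathbf I_2,\qquad u_p^*\Sigma u_p=0,\qquad |u_p^*x|^2=\|x\|^2+2\operatorname{Re}(a^px_+\bar x_-). \tag{1}$$

Hence $\|x\|\le r$ on $\mathcal I$. All three limits are active exactly when $\|x\|=r$ and $x_+x_-=0$. We call such a current *fully saturated*.

We call a Hermitian $2\times2$ matrix *even* if its diagonal entries are equal. The matrices $u_pu_p^*$ form a basis of the even matrices:

$$\begin{bmatrix}m&n\\ \bar n&m\end{bmatrix}=\sum_p \frac{m+2\operatorname{Re}(a^pn)}{3}\,u_pu_p^*. \tag{2}$$

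Let $\mathcal K$ be the cone on which all three coefficients are strictly positive. It is open in the space of even matrices.

The filter, grid and fault are represented by a Thévenin equivalent $V=Zx+E$, with $Z\in\mathbb C^{2\times2}$ and $E\in\mathbb C^2$. The outputs are

$$P+jQ=x^*V,\qquad V^2=\|V\|^2 .$$

In per unit, $P+jQ$ is the total complex power of the three phases, and $V^2$ is the mean squared line-to-line voltage. In balanced operation these are the outputs of [2]. Section V-B treats a second way of extending $Q$.

The network is *reciprocal* if its phase impedance matrix $Z_{\rm abc}$ is symmetric. This holds for any arrangement of resistors, capacitors, coupled inductors and transformer windings, with any fault impedances. With $\psi=(1,a^2,a)^\top$, reciprocity gives

$$Z_{11}=\tfrac13\bar\psi^\top Z_{\rm abc}\psi=\tfrac13\psi^\top Z_{\rm abc}\bar\psi=Z_{22}. \tag{3}$$

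### B. Optimal Control Problem

We allow any pair of outputs $S=(S_1,S_2)$ of the form

$$S_i(x)=x^*A_ix+2\operatorname{Re}(c_i^*x)+\zeta_i ,$$

with $A_i$ Hermitian and $\zeta_i$ real. An output is *even* if $A_i$ is even. The three outputs above have the following data.

| Output | $A_i$ | $c_i$ | $\zeta_i$ |
|---|---|---|---|
| $P$ | $(Z+Z^*)/2$ | $E/2$ | $0$ |
| $Q$ | $(Z-Z^*)/(2j)$ | $-jE/2$ | $0$ |
| $V^2$ | $Z^*Z$ | $Z^*E$ | $E^*E$ |

For $\lambda\in\mathbb R^2$, write $A_\lambda=\lambda_1A_1+\lambda_2A_2$, and define $c_\lambda$ and $\zeta_\lambda$ in the same way. The feasible region is the compact set $\mathcal S=S(\mathcal I)$. The control problem is

$$\min_{x\in\mathcal I}\ F(x)=f_0(S(x))+\rho\|x\|^2. \tag{4}$$

Here $\rho>0$, and $f_0:\mathbb R^2\to\mathbb R$ is convex with Lipschitz gradient, for example a weighted squared distance to a setpoint.

### C. Semidefinite Formulation

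Following [1], [2], we lift $x$ to $W(x)=\begin{bmatrix}x\\1\end{bmatrix}\begin{bmatrix}x\\1\end{bmatrix}^*$ and drop the rank condition:

$$\mathcal W=\left\{W=\begin{bmatrix}H&w\\ w^*&1\end{bmatrix}\succeq0 \;:\; u_p^*Hu_p\le r^2,\ p=0,1,2\right\}.$$

This set is compact and convex. Its elements satisfy $H\succeq ww^*$ and $\operatorname{Tr}H\le r^2$. We define

$$S_i(W)=\operatorname{Tr}(A_iH)+2\operatorname{Re}(c_i^*w)+\zeta_i,\qquad f(W)=f_0(S(W))+\rho\operatorname{Tr}H.$$

The convex set $\hat{\mathcal S}=S(\mathcal W)$ contains $\mathcal S$. The lift is *exact* if $\hat{\mathcal S}=\mathcal S$, in which case $\mathcal S$ is convex.

### D. Relation to Hidden Convexity Results

Strong duality for complex quadratic programs covers one objective and two constraints [7], [8]. We have two outputs and three constraints.

The closest general result we know is the tightness test of Ai, Liang and Yuan [9]. It applies to one quadratic objective over $\mathcal I$ and uses an optimal primal-dual pair of the SDP. It can therefore decide whether $\mathcal S$ and $\hat{\mathcal S}$ share a given supporting line. This does not decide convexity: for even outputs the two sets share every supporting line (Remark 1), yet they can differ.

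## III. Convexity of the Feasible Region

We call $\lambda\in\mathbb R^2$ an *obstruction* if

$$A_\lambda+c_\lambda c_\lambda^*\in\mathcal K .$$

By (2), this consists of one quadratic equation and three quadratic inequalities in $\lambda$. It does not involve $r$. Note that $\lambda=0$ is never an obstruction and that, for $\tau>0$,

$$\tau\lambda\text{ is an obstruction}\iff A_\lambda+\tau c_\lambda c_\lambda^*\in\mathcal K. \tag{5}$$

Our main result is the following.

**Theorem 1.** *For any two quadratic outputs, the lift is exact for every $r>0$ if and only if at least one of these conditions holds:*

- **(C1)** *Both outputs are even, and $h(c_\lambda)$ does not take both signs as $\lambda$ ranges over $\mathbb R^2$.*
- **(C2)** *There is no obstruction.*

*If both outputs are even, this is also equivalent to $\mathcal S$ being convex for every $r>0$.*

The sign condition in (C1) is the single inequality $h(c_1)h(c_2)\ge(\operatorname{Re}c_1^*\Sigma c_2)^2$.

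To apply the theorem to the standard faults, call the network *b–c symmetric* if exchanging phases b and c leaves $Z_{\rm abc}$ unchanged. A balanced line and filter with an a–ground, b–c or b–c–ground fault has this property.

The exchange swaps $x_+$ and $x_-$. So $Z$ is diagonal in the orthonormal coordinates $x_\alpha=(x_++x_-)/\sqrt2$ and $x_\beta=(x_+-x_-)/\sqrt2$, which are the Clarke components up to constant factors. We denote its diagonal entries by $z_\alpha=R_\alpha+jX_\alpha$ and $z_\beta=R_\beta+jX_\beta$.

**Theorem 2.**

*(a) On a reciprocal network, the $(P,Q)$ lift is exact for every $E$ and every $r$.*

*(b) If $Z$ is a multiple of the identity, the lift is exact for any two of $P,Q,V^2$, for every $E$ and every $r$.*

*(c) Let the network be b–c symmetric, with $E_-\bar E_+$ real, $|E_+|\ne|E_-|$, and*

$$0<X_\beta\le3X_\alpha,\qquad 0\le R_\alpha,R_\beta<\sqrt{2X_\alpha X_\beta/3}. \tag{6}$$

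*Then the $(P,V^2)$ lift is exact for every $r$. The $(Q,V^2)$ region is convex for every $r$ if and only if*

$$|X_\alpha-X_\beta|\le2\sqrt{R_\alpha R_\beta}. \tag{7}$$

*(d) Let the network be b–c symmetric, with $R_\alpha=R_\beta=0$, $X_\beta\notin\{0,X_\alpha\}$ and $|E_+|\ne|E_-|$. Then the $(Q,V^2)$ region is nonconvex for every $r$.*

### A. Extracting a Current from $W$

We first show that (C1) is sufficient. The construction reduces the problem to one complex scalar, after which the quadratic equation used in [1], [2] applies. The reduction exploits an ambiguity familiar from phase retrieval, where three magnitudes do not determine a vector in $\mathbb C^2$ even up to phase [10].

**Lemma 1.** *Suppose (C1) holds. For every $W\in\mathcal W$ there is a current $x$, given in closed form, with $S(x)=S(W)$ and $|u_p^*x|^2\le u_p^*Hu_p$ for each $p$. In particular, $x\in\mathcal I$ and $\|x\|^2\le\operatorname{Tr}H$.*

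*Proof.* Choose $\varepsilon\in\{1,-1\}$ with $\varepsilon h(c_\lambda)\ge0$ for all $\lambda$, and set

$$s=\tfrac12(H_{22}-H_{11})+\varepsilon\sqrt{\tfrac14(H_{22}-H_{11})^2+\det H}. \tag{8}$$

Since $\det H\ge0$, we have $\varepsilon s\ge0$. The matrix $H+s\Sigma$ has determinant zero and nonnegative trace, so $H+s\Sigma=yy^*$ for some $y$. Even matrices are orthogonal to $\Sigma$. Therefore

$$|u_p^*y|^2=u_p^*Hu_p,\qquad g_i:=y^*A_iy=\operatorname{Tr}(A_iH).$$

For every $\lambda$, we also have

$$|c_\lambda^*w|^2\le c_\lambda^*Hc_\lambda\le c_\lambda^*Hc_\lambda+s\,h(c_\lambda)=|c_\lambda^*y|^2. \tag{9}$$

Define the real-linear map $B:\mathbb C\to\mathbb R^2$ by

$$B\xi=\big(2\operatorname{Re}(\xi c_1^*y),\ 2\operatorname{Re}(\xi c_2^*y)\big). \tag{10}$$

The image of the closed unit disk is compact and convex, with support function $2|c_\lambda^*y|$. By (9), it contains the point $(2\operatorname{Re}c_1^*w,\,2\operatorname{Re}c_2^*w)$. The least-norm preimage $\xi_0$ of this point therefore has $|\xi_0|\le1$.

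It remains to find $|\xi|\le1$ with

$$|\xi|^2g+B\xi=g+B\xi_0,$$

because $x=\xi y$ then has all the stated properties. If $B$ is singular, move $\xi_0$ along the kernel of $B$ until it reaches the unit circle. Otherwise, take

$$\xi=\xi_0+(1-t)B^{-1}g,\qquad\text{where}\quad |\xi_0+(1-t)B^{-1}g|^2-t=0. \tag{11}$$

The polynomial in $t$ is nonnegative at $t=0$ and nonpositive at $t=1$, so it has a root in $[0,1]$. We take the smallest such root. Then $|\xi|^2=t$, and the required equation holds. ∎

**Remark 1.** For even outputs, each pair $(\lambda^\top S,0)$ satisfies (C1). Thus $\mathcal S$ and $\hat{\mathcal S}$ have the same support function, and $\hat{\mathcal S}$ is the convex hull of $\mathcal S$.

### B. Exactness without Obstructions

The next lemma records the optimality conditions of the lifted problem. Its proof is in the appendix. Using a trace penalty to control the rank of the dual matrix is the idea of [2, Lemma 1].

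**Lemma 2.** *Let $W_\star$, with blocks $H_\star$ and $x_\star$, minimize $f$ over $\mathcal W$, and let $\lambda=-\nabla f_0(S(W_\star))$. There are $\nu_p\ge\rho/3$ such that $N=\sum_p\nu_pu_pu_p^*-A_\lambda$ satisfies*

$$N\succeq0,\qquad Nx_\star=c_\lambda,\qquad NH_\star=c_\lambda x_\star^*, \tag{12}$$

$$F(x)-f(W_\star)\ge(x-x_\star)^*N(x-x_\star)\quad\text{for all }x\in\mathcal I. \tag{13}$$

*If $N$ is nonsingular, then $W_\star=W(x_\star)$.*

**Lemma 3.** *Fix $r$. If every obstruction satisfies $0<r\|c_\lambda\|<1$, then the lift is exact at $r$.*

*Proof.* We first show that $f$ has a minimizer of the form $W(x)$, for every choice of $f_0$ and $\rho$. Take $W_\star$, $\lambda$ and $N$ from Lemma 2. Only singular $N$ needs attention.

In that case $\lambda\ne0$, since $\lambda=0$ gives $N\succeq\rho\mathbf I_2$. Write $N=dd^*$ and $\gamma=d^*x_\star$. Then $c_\lambda=\gamma d$ and $A_\lambda+dd^*\in\mathcal K$. The hypothesis excludes two possibilities.

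- If $\gamma\ne0$, then $\lambda'=\lambda/|\gamma|^2$ is an obstruction by (5). It satisfies $c_{\lambda'}^*x_\star=1$, and $\|x_\star\|\le r$ gives $r\|c_{\lambda'}\|\ge1$.
- If $d=0$, then $\lambda$ is an obstruction with $c_\lambda=0$.

Hence $d\ne0$ and $c_\lambda=0$. By (12), $d^*H_\star=0$, so $H_\star=yy^*$ for some $y$. Since $H_\star\succeq x_\star x_\star^*$, we have $x_\star=\xi_0y$ with $|\xi_0|\le1$.

For this $y$, the map (10) is singular because $\lambda^\top B=0$. Move $\xi_0$ along its kernel to a point $\xi$ of the unit circle. Then $W(\xi y)$ has the same upper-left block and the same outputs as $W_\star$, so it is a minimizer.

Now fix $W\in\mathcal W$ and take $f_0(v)=\|v-S(W)\|^2$. For each $\rho>0$ we obtain $x_\rho\in\mathcal I$ with

$$\|S(x_\rho)-S(W)\|^2\le F(x_\rho)\le f(W)\le\rho r^2.$$

Letting $\rho\to0$ gives $S(W)\in\mathcal S$, because $\mathcal S$ is closed. ∎

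### C. Proof of Theorem 1

Sufficiency follows from Lemmas 1 and 3. For necessity, suppose that (C1) fails and that $\lambda$ is an obstruction. Write $c=c_\lambda$ and $A_\lambda+cc^*=\sum_p\mu_pu_pu_p^*$, with all $\mu_p>0$. Completing the square gives, for $x\in\mathcal I$,

$$\lambda^\top S(x)=\zeta_\lambda+1+\sum_p\mu_p|u_p^*x|^2-|1-c^*x|^2\ \le\ \zeta_\lambda+1+r^2\sum_p\mu_p . \tag{14}$$

Equality holds exactly when $x$ is fully saturated and $c^*x=1$. Choose $\lambda'$ linearly independent of $\lambda$, and put $A'=A_{\lambda'}$ and $c'=c_{\lambda'}$.

**Case 1: $h(c)\ne0$.** Choose $r$ so that $1/r$ lies strictly between $|c_+|$ and $|c_-|$. A fully saturated current has $|c^*x|\in\{r|c_+|,r|c_-|\}$, so no current attains the bound (14).

On the other hand, there is $t\in(0,1)$ such that $H=r^2\operatorname{diag}(t,1-t)$ satisfies $c^*Hc=1$. Put $w=Hc$. The Cauchy–Schwarz inequality gives $H\succeq ww^*$, and $u_p^*Hu_p=r^2$ for all $p$. The resulting $W$ lies in $\mathcal W$, and

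$$\lambda^\top S(W)=\zeta_\lambda+r^2\sum_p\mu_p-c^*Hc+2\operatorname{Re}(c^*w)$$

equals the bound. The lift is therefore not exact.

**Case 2: $h(c)=0$ and $c\ne0$.** Both $cc^*$ and $A_\lambda$ are now even. Since $\mathcal K$ is open among the even matrices, $\tau\lambda$ is an obstruction for all $\tau$ near $1$.

Let $b=|c_+|=|c_-|$. Take any $\tau>0$ for which $\tau\lambda$ is an obstruction, and set $r=1/(\tau b)$. By (14) applied to $\tau\lambda$, the function $\lambda^\top S$ has exactly two maximizers on $\mathcal I$:

$$x^{(1)}=\frac rb\,(c_+,0)^\top,\qquad x^{(2)}=\frac rb\,(0,c_-)^\top .$$

They satisfy

$$\lambda'^\top\big(S(x^{(1)})-S(x^{(2)})\big)=r^2(A'_{11}-A'_{22})+\frac{2r}{b}\operatorname{Re}(c'^*\Sigma c). \tag{15}$$

If both coefficients on the right vanished, both outputs would be even and $h(sc+tc')=t^2h(c')$ for all real $s,t$. This would give (C1). Hence (15) vanishes for at most one $r>0$, and for none if both outputs are even. For every other admissible $r$, a supporting line meets $\mathcal S$ in exactly two points, so $\mathcal S$ is not convex.

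**Case 3: $c=0$.** Here $A_\lambda$ is even and $h(sc+tc')=t^2h(c')$. Since (C1) fails, $A'_{11}\ne A'_{22}$. By the identity in (14), the maximizers of $\lambda^\top S$ are the fully saturated currents, which form two circles.

As $r\to\infty$, the function $\lambda'^\top S$ equals $r^2A'_{11}+O(r)$ on one circle and $r^2A'_{22}+O(r)$ on the other. For large $r$, a supporting line thus meets $\mathcal S$ in a disconnected set, so $\mathcal S$ is not convex.

In every case, exactness fails for some $r$. If both outputs are even, then $cc^*=\sum_p\mu_pu_pu_p^*-A_\lambda$ is even. Case 1 cannot occur, and convexity itself fails. ∎

### D. Proof of Theorem 2

*(a), (b).* The outputs are even, by (3) in part (a) and by inspection in part (b). In both parts, $c_\lambda$ is a complex multiple of $E$. So $h(c_\lambda)$ is a nonnegative multiple of $h(E)$, and (C1) holds.

*(c).* A Hermitian matrix that is diagonal in the $\alpha\beta$ coordinates, with entries $m_\alpha,m_\beta$, equals

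$$\frac{3m_\alpha-m_\beta}{6}\,u_0u_0^*+\frac{m_\beta}{3}\,(u_1u_1^*+u_2u_2^*). \tag{16}$$

Hence all three outputs are even. Also $h(v)=2\operatorname{Re}(v_\alpha\bar v_\beta)$, and the assumptions on $E$ give $2E_\alpha\bar E_\beta=h(E)\ne0$. By homogeneity and continuity, it suffices to test (C1) on $\lambda=(2t,-1)$ with $t\in\mathbb R$.

For $(P,V^2)$, the components of $c_\lambda$ are $(t-R_k+jX_k)E_k$ for $k\in\{\alpha,\beta\}$. Therefore

$$h(c_\lambda)=h(E)\big[(t-R_\alpha)(t-R_\beta)+X_\alpha X_\beta\big].$$

By (6), $(R_\alpha-R_\beta)^2<4X_\alpha X_\beta$. The bracket is positive, and (C1) holds.

For $(Q,V^2)$, the entries of $A_\lambda$ and $c_\lambda$ are

$$m_k=2tX_k-X_k^2-R_k^2,\qquad (c_\lambda)_k=-\big(R_k+j(t-X_k)\big)E_k, \tag{17}$$

and so

$$h(c_\lambda)=h(E)\big[(t-X_\alpha)(t-X_\beta)+R_\alpha R_\beta\big]. \tag{18}$$

Thus (C1) is equivalent to (7). If (7) fails, the bracket has a root $t>(X_\alpha+X_\beta)/2$. At this root, (6) gives

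$$m_\beta>X_\alpha X_\beta-R_\beta^2>0,\qquad 3m_\alpha-m_\beta\ge2X_\alpha X_\beta-3R_\alpha^2+R_\beta^2>0 .$$

By (16), $A_\lambda\in\mathcal K$. The matrix $c_\lambda c_\lambda^*$ is even because $h(c_\lambda)=0$. So $\tau\lambda$ is an obstruction for small $\tau>0$, and Theorem 1 gives nonconvexity for some $r$.

*(d).* Take $t=X_\beta$ in (17), which needs no assumption on $E$, and write $c=c_\lambda$. Then $c_\beta=0$ and $c_\alpha=j(X_\alpha-X_\beta)E_\alpha$. This is nonzero, because $h(E)\ne0$ forces $E_\alpha\ne0$. Up to a constant,

$$\lambda^\top S(x)=m_\alpha|x_\alpha|^2+2\operatorname{Re}(\bar c_\alpha x_\alpha)+X_\beta^2|x_\beta|^2 .$$

The limits read $2|x_\alpha|^2\le r^2$ and $|x_\alpha\pm j\sqrt3\,x_\beta|^2\le2r^2$. Adding the last two shows that $|x_\beta|^2\le(2r^2-|x_\alpha|^2)/3$. This bound is attained for every admissible $x_\alpha$. When $x_\alpha\ne0$, it is attained at exactly two opposite values of $x_\beta$, both nonzero real multiples of $x_\alpha$.

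It remains to maximize $(m_\alpha-X_\beta^2/3)|x_\alpha|^2+2\operatorname{Re}(\bar c_\alpha x_\alpha)$ over a disk centered at zero. The maximizer is unique and is a positive multiple of $c_\alpha$. So $\lambda^\top S$ has exactly two maximizers $(x_\alpha,\pm x_\beta)$, where $x_\beta$ is a nonzero real multiple of $jE_\alpha$.

Their values of $Q$ differ by $2\operatorname{Im}(E_\beta\bar x_\beta)$, a nonzero multiple of $h(E)$. A supporting line therefore meets $\mathcal S$ in exactly two points. ∎

## IV. Dynamic Controller

### A. Modified Projected Gradient Descent

Condition (C1) holds in every convex case of Theorem 2. Under it, Lemma 1 supplies the step needed to run the controller of [2] with per-phase limits. We assume that $Z$ and $E$ are known and constant. Gradients and projections of matrices are taken in the Frobenius norm, and $L>0$ is a Lipschitz constant of $\nabla f$.

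**Algorithm 1.** Choose $x^0\in\mathcal I$ and a step size $0<\eta\le1/L$. For $k=0,1,\dots$:

1. Lift the present current to $W^k=W(x^k)$.
2. Project $W^k-\eta\nabla f(W^k)$ onto $\mathcal W$, and call the result $\tilde W^{k+1}$.
3. Apply the construction (8)–(11) to $\tilde W^{k+1}$, and command the resulting current $x^{k+1}$.

To state the rates, let $D$ be the diameter of $\mathcal W$ and $\Delta_k=F(x^k)-\min_{\mathcal I}F$. Define

$$\delta=\frac1{\sqrt2}\min_{\|\lambda\|=1}\Big||(c_\lambda)_+|-|(c_\lambda)_-|\Big|,\qquad \ell=\max_{\|\lambda\|=1}\|A_\lambda\|_2 .$$

**Theorem 3.** *Suppose (C1) holds. Every iterate of Algorithm 1 satisfies all three phase limits, $\Delta_k$ is nonincreasing, and*

$$\Delta_k\le\frac{2D^2}{\eta(k+2)}\qquad(k\ge1).$$

*If $\delta>0$, then (4) has a unique solution $x_\star$, and*

$$\kappa\|x^k-x_\star\|^2\le\Delta_k\le(1-\theta)^k\Delta_0,\qquad \kappa=\frac{\rho\delta}{\delta+\ell r},\quad \theta=\min\left\{\frac12,\frac{\eta\kappa}{8r^2+4}\right\}.$$

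For $(P,Q)$ tracking on a reciprocal network, $\delta=\big||E_+|-|E_-|\big|/(2\sqrt2)$. With a quadratic tracking cost, the rate $\theta$ is the same for all setpoints, feasible or not. Since $\mathcal I$ is convex, linear ramps between successive commands are also safe in the phasor model.

### B. Proof of Theorem 3

Step 3 may move the iterate far in matrix space, so we use a standard argument that tracks only objective values [11], [12]. The growth constant $\kappa$ is the part specific to this problem.

By Lemma 1, $x^{k+1}\in\mathcal I$ and $F(x^{k+1})\le f(\tilde W^{k+1})$. The same lemma gives $\min_{\mathcal I}F=\min_{\mathcal W}f$. The matrix $\tilde W^{k+1}$ minimizes

$$f(W^k)+\langle\nabla f(W^k),U-W^k\rangle+\frac1{2\eta}\|U-W^k\|_F^2$$

over $U\in\mathcal W$. This expression is at least $f(U)$, since $\eta\le1/L$. By convexity, it is at most $f(U)+\|U-W^k\|_F^2/(2\eta)$. Let $W_\star$ minimize $f$ and take $U=(1-t)W^k+tW_\star$. Then

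$$\Delta_{k+1}\le(1-t)\Delta_k+\frac{t^2}{2\eta}\|W^k-W_\star\|_F^2\qquad\text{for all }t\in[0,1]. \tag{19}$$

The choice $t=0$ gives monotonicity. The choice $t=2/(k+2)$ gives $\Delta_1\le D^2/(2\eta)$, and the first bound follows by induction from $(k+1)(k+3)\le(k+2)^2$.

Now let $\delta>0$, and take $\lambda$ and $N$ from Lemma 2. The matrix $N$ is even. Its smallest eigenvalue $n\ge0$ therefore has a unit eigenvector $v$ with $|v_+|=|v_-|=1/\sqrt2$. From $Nx_\star=c_\lambda$ and $\|x_\star\|\le r$,

$$nr\ge|v^*Nx_\star|=|v^*c_\lambda|\ge\delta\|\lambda\| .$$

The bound $\nu_p\ge\rho/3$ and (1) give $n\ge\rho-\ell\|\lambda\|$. Eliminating $\|\lambda\|$ yields $n\ge\kappa>0$.

Hence $W_\star=W(x_\star)$, and (13) gives $F(x)-F(x_\star)\ge\kappa\|x-x_\star\|^2$ on $\mathcal I$. This proves uniqueness and the lower bound on $\Delta_k$.

Finally, $\|xx^*-x_\star x_\star^*\|_F\le2r\|x-x_\star\|$ for $x\in\mathcal I$. Therefore

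$$\|W^k-W_\star\|_F^2\le(4r^2+2)\|x^k-x_\star\|^2\le(4r^2+2)\,\Delta_k/\kappa .$$

Substituting this in (19) with $t=2\theta$ gives $\Delta_{k+1}\le(1-\theta)\Delta_k$. ∎

## V. Case Studies

The examples below are evaluated analytically in the phasor model.

### A. A Line-to-Line Fault

A converter is connected to a balanced 1 pu source through a filter $z_f=0.01+0.10j$ and a line $z_g=0.02+0.14j$. At their junction, phases b and c are joined through the impedance $2z_g$. This shunts the $\beta$ axis by $z_g$, so

$$z_\alpha=0.03+0.24j,\qquad z_\beta=0.02+0.17j,\qquad E=(0.75,\ 0.25)^\top .$$

The $(P,Q)$ and $(P,V^2)$ regions are convex by Theorem 2. Both pairs have $\delta>0$, so Algorithm 1 converges geometrically for them.

For $(Q,V^2)$, condition (7) fails, and $t=0.23$ is a root of (18). At this root, $c_\lambda=-(0.02+0.01j,\ 0.01-0.02j)^\top$ and $b=\sqrt5/100$. With $\tau=1/(rb)$, the matrix in (5) has diagonal entries $0.0504+b/r$ and upper-right entry $0.0015+jb/r$. By (2), it lies in $\mathcal K$ exactly when $(\sqrt3-1)b/r<0.0489$.

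Case 2 of Section III-C now shows that the region is nonconvex for every $r\ge0.34$ pu, so the failure occurs at ordinary ratings. At $r=1$, a supporting line touches the low-voltage edge of the region only at

$$(Q,V^2)\approx(0.540,\ 0.778)\quad\text{and}\quad(-0.019,\ 0.521).$$

The SDP admits the whole segment between these points, but no safe current produces an interior point of it. The gap is wide but shallow: rotating the phase of $x^{(1)}$ follows the segment to within $0.013$ in $V^2$.

### B. The Definition of Reactive Power

The $dq$ formula for $Q$ in [2] can also be extended by averaging it over a cycle. This gives $q=\operatorname{Im}(x^*\Sigma V)$, in which the negative sequence enters with the opposite sign.

The choice matters even on a balanced grid, once negative-sequence current is allowed. Let $Z=(R+jX)\mathbf I_2$ and $E=(e,0)^\top$, with $X,e>0$. For the pair $(P,q)$,

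$$A_\lambda=\lambda_1R\,\mathbf I_2+\lambda_2X\Sigma,\qquad c_\lambda=\tfrac12(\lambda_1-j\lambda_2)E .$$

The obstructions are the solutions of $e^2\|\lambda\|^2=-8X\lambda_2$ with $\lambda_1R-\lambda_2X>0$. They satisfy $0<\|c_\lambda\|\le4X/e$, with equality at $\lambda=(0,-8X/e^2)$.

By Lemma 3, the lift is exact when $r<e/(4X)$. By Case 1 of Section III-C, it is not exact when $r>e/(4X)$. For $(P,Q)$, it is exact at every $r$.

### C. A Nonreciprocal Grid

Rotating machines can give $Z=\operatorname{diag}(z_+,z_-)$ with $\operatorname{Im}(z_+\bar z_-)\ne0$. For the pair $(P,Q)$, some $\lambda$ then has $A_\lambda=\mathbf I_2$. When $E=0$ and $r=1$, the corresponding supporting line touches the region only at $z_+$ and $z_-$.

For any fixed $E$, the set $\mathcal S/r^2$ converges to this nonconvex region in Hausdorff distance as $r\to\infty$. A limit of compact convex sets is convex, so $\mathcal S$ is nonconvex for all large $r$. Reciprocity therefore cannot be dropped from Theorem 2(a).

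## VI. Conclusion

In this paper, we characterized the pairs of quadratic outputs of a three-wire converter whose semidefinite description is exact at every per-phase current limit. On reciprocal networks, the convexity of the $(P,Q)$ region found in [1], [2] survives every asymmetrical fault, and a safe controller converges to the optimal cost. The $(Q,V^2)$ region can lose convexity under an ordinary line-to-line fault.

When both conditions of Theorem 1 fail, our proofs identify limits at which the lift is exact or inexact, but they do not classify every individual limit. Four-wire converters, modulation and dc-ripple constraints, and line dynamics are outside the model and remain for future work.

## Appendix: Proof of Lemma 2

The matrix $\operatorname{diag}(r^2/4,r^2/4,1)$ is strictly feasible, so the Karush–Kuhn–Tucker conditions hold at $W_\star$. Let $\pi_p\ge0$ be the multipliers of the phase limits, and let $\sigma$ be the multiplier of $W_{33}=1$. Put $\nu_p=\pi_p+\rho/3$. By (1), the dual matrix is

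$$\Lambda=\nabla f(W_\star)+\begin{bmatrix}\sum_p\pi_pu_pu_p^*&0\\0&\sigma\end{bmatrix}=\begin{bmatrix}N&-c_\lambda\\-c_\lambda^*&\sigma-\zeta_\lambda\end{bmatrix}.$$

The conditions state that $\Lambda\succeq0$, $\Lambda W_\star=0$, and $\pi_p(r^2-u_p^*H_\star u_p)=0$ for each $p$. The first of these gives $N\succeq0$, and the first block row of $\Lambda W_\star=0$ gives the rest of (12). In particular, $N(H_\star-x_\star x_\star^*)=0$, which proves the last assertion of the lemma.

For $x\in\mathcal I$, convexity and complementary slackness give

$$F(x)-f(W_\star)\ge\langle\nabla f(W_\star),W(x)-W_\star\rangle=\langle\Lambda,W(x)\rangle+\sum_p\pi_p\big(r^2-|u_p^*x|^2\big)\ge\langle\Lambda,W(x)\rangle .$$

The last column of $W_\star$ lies in the kernel of $\Lambda$. Subtracting it from $\begin{bmatrix}x\\1\end{bmatrix}$ gives $\langle\Lambda,W(x)\rangle=(x-x_\star)^*N(x-x_\star)$, which proves (13). ∎
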